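\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title{A Short Proof that Universal Solvability on Graphs is Decidable in Linear Time}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Solvability in Linear Time}
\authorrunning{Claude}
\Copyright{}
\ccsdesc{Theory of computation~Graph algorithms analysis}
\keywords{Robot Motion Planning, Pebble Motion with Rotations, Universal Solvability}
\nolinenumbers

\newcommand{\USOLR}{\textsc{USolR}\xspace}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}
\maketitle

\begin{abstract}
Place $p$ labelled robots on distinct vertices of a simple undirected graph $G(V,E)$, where $2\le p\le |V|$. Robots may move into empty vertices or rotate around a cycle, but may not swap along an edge. The problem \USOLR asks whether all configurations are mutually reachable. Dhar, Hota, Kolay, Nyati and Prasad decide it deterministically in time $\OO(p\cdot(|V|+|E|))$, and in linear time when $|E|\ge p\cdot|V|$. Their proof relies on the feasibility algorithm of Yu and Rus.

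We give a short, elementary proof that deterministic time $\OO(|V|+|E|)$ suffices on every instance. It uses no feasibility algorithm and no earlier theorem on pebble motion. The main step concerns a connected graph, other than a cycle, with $h\ge1$ empty vertices. We drive two adjacent robots through the graph in single file. Either they can trade places, or their route exhibits a corridor of $h$ vertices, which rules out universal solvability. A brief computation with permutations settles the fully occupied case.
\end{abstract}

\section{Introduction}\label{sec:intro}

Robots that share a workspace get in each other's way, and a cramped workspace can make some rearrangements impossible. In the usual discrete model, the workspace is an undirected graph $G(V,E)$ and $p$ labelled robots stand on distinct vertices. They travel along edges, and no two of them may share a vertex or cross an edge simultaneously in opposite directions. The graph is \emph{universally solvable} for $p$ robots if every placement can be turned into every other. The problem of recognising such instances is called \USOLR.

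A warehouse suggests what the answer should look like. Two robots can get past each other on a loop with a siding, or at a junction with two free exits. They cannot do so in a single-lane aisle, and when free space is scarce, a long aisle separates the robots at its two ends for good. We show directly that, in a connected graph other than a cycle with at least one empty vertex, such an aisle is the only obstruction.

\subsection{Related Work}

Dhar, Hota, Kolay, Nyati and Prasad~\cite{dhar} study \USOLR on general graphs. Their main theorem~\cite[Section~6]{dhar} gives a deterministic algorithm with running time $\OO(p\cdot(|V|+|E|))$ if $|E|<p\cdot|V|$, and $\OO(|V|+|E|)$ otherwise. They also give a randomized linear-time algorithm with one-sided error. The deterministic result combines a canonical accumulation procedure, a reduction to $p-1$ reachability queries, and an edge count over the blocks of the graph. The reachability test and the solvability of 2-connected graphs other than cycles are both imported from Yu and Rus.

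Yu and Rus~\cite{yurus} decide in linear time whether one given configuration can reach another. They first determine the group generated by rotations, and then treat four ranges of $p$, building on the algorithm of Auletta, Monti, Parente and Persiano for trees~\cite{auletta}. The answer to \USOLR for $p=|V|$ (Lemma~\ref{lem:full}) follows from their work, and this case is also classified by Foerster et al.~\cite{foerster}. We borrow two manoeuvres from~\cite{yurus} and verify both here: the exchange on a cycle with a pendant vertex, and a product of three rotations that equals a transposition.

Kornhauser, Miller and Spirakis~\cite{kms} treat the model without rotations of full cycles. There, a connected graph other than a cycle, with $h\ge2$ empty vertices, is universally solvable exactly when it has no \emph{isthmus} on $h$ vertices; see~\cite[Theorem~A]{ns} for this formulation. Our corridors are the isthmuses that avoid all cycles, so our criterion is the counterpart of theirs for the model with rotations. In the latter model, Di Nezza, Patel, Fagnani and Bernardini~\cite{dinezza} obtain a closely related threshold for bringing one robot to a prescribed vertex.

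The idea of taking two adjacent robots to a junction, exchanging them there and undoing the journey underlies Push and Swap, due to Luna and Bekris~\cite{luna}, and its successor Push and Rotate~\cite{dewilde}. Deducing connectivity from exchanges along edges is also standard; see Alon, Defant and Kravitz~\cite{adk}.

\subsection{Our Contributions}

We prove that \USOLR is decidable deterministically in time $\OO(|V|+|E|)$ for all simple undirected graphs and all $2\le p\le|V|$ (Theorem~\ref{thm:main}). This implies the main theorem of~\cite{dhar}, as well as their randomized result. We do not consider their augmentation problems.

Our contribution is the proof, and chiefly the walk in Lemma~\ref{lem:walk}. Two adjacent robots that cannot be exchanged always find the free space ahead of them in a single direction, and following it traces out the obstruction. This one argument covers trees and graphs with cycles alike, for any positive number of empty vertices. It needs no induction over a decomposition of the graph, no accumulation map, and no distinction between sparse and dense inputs. Above all, it removes the dependence on a general reachability test. Beyond textbook facts on graphs and permutations, we use only the linear-time computation of blocks.

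Section~\ref{sec:corridor} describes the obstruction. Sections~\ref{sec:holes} and~\ref{sec:full} treat $p<|V|$ and $p=|V|$ respectively, and Section~\ref{sec:algo} gives the algorithm.

\section{Preliminaries}\label{sec:prelims}

\subparagraph*{Basic Notations.} We write $[k]=\{1,\dots,k\}$. The symmetric group on a set $X$ is $\Sym(X)$, and $(x\ y)$ is a transposition. Maps are composed from right to left.

\subparagraph*{Graph Theory.} Graphs are finite, simple and undirected. A \emph{bridge} is an edge on no cycle. A \emph{block} is a bridge or a maximal 2-connected subgraph. Every edge that is not a bridge lies on a chordless cycle, namely a shortest cycle through it. If $G(V,E)$ is connected, the transpositions $(u\ v)$ with $uv\in E$ generate $\Sym(V)$.

\subparagraph*{Motion Planning.} A \emph{configuration} is an injective map $S:[p]\to V$. An empty vertex is a \emph{hole}. Throughout, $h=|V|-p$ is the number of holes.

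\subparagraph*{Valid Moves.} We use the moves of~\cite{dhar}. A \emph{path move} takes a path whose last vertex is empty and advances every robot on it by one edge. A \emph{rotation move} advances every robot on a fully occupied cycle by one edge, in either direction. A \emph{slide} moves one robot to an adjacent hole. A slide is a path move, and every path move is a sequence of slides, front robot first. Hence it suffices to consider slides and rotation moves.

We may in fact rotate \emph{any} cycle. If it contains a hole, the rotation is a path move that runs around the cycle and ends at that hole. We also use the following well-known fact.

\begin{observation}\label{obs:relocate}
The holes inside a connected subgraph $W$ can be relocated to any equally large set of vertices of $W$, without moving a robot outside $W$.
\end{observation}
\begin{proof}
Some product of transpositions along edges of $W$ carries the first set to the second. Each factor either leaves the set of holes unchanged or acts as a slide.
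\end{proof}

\subsection{Reachable Configurations and Exchangeable Robots}

Write $S\sim T$ if a sequence of moves leads from $S$ to $T$. Moves are reversible, so this is an equivalence relation. Robots $a$ and $b$ are \emph{exchangeable in $S$} if $S\sim S\circ(a\ b)$. In other words, they can trade places while all other robots end where they began.

\begin{observation}\label{obs:invariant}
If $S\sim T$ and $a,b$ are exchangeable in $T$, then they are exchangeable in $S$.
\end{observation}
\begin{proof}
Renaming robots preserves moves, so $S\sim T\sim T\circ(a\ b)\sim S\circ(a\ b)$.
\end{proof}

\begin{observation}\label{obs:adjacent}
Let $G$ be connected. If in every configuration any two robots on adjacent vertices are exchangeable, then all configurations are mutually reachable.
\end{observation}
\begin{proof}
For every configuration $S$ and edge $uv$ we have $S\sim(u\ v)\circ S$, by an exchange, a slide, or no move at all. These transpositions generate $\Sym(V)$.
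\end{proof}

\subsection{Problem Definition}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Universal Solvability of Robot Motion Planning on Graphs} (\USOLR)\\
\textbf{Input:} A graph $G(V,E)$ and an integer $p$ with $2\le p\le|V|$.\\
\textbf{Question:} Does $S\sim T$ hold for every two configurations $S,T$ of $p$ robots on $G$?
\end{minipage}}

\section{Corridors as Obstructions}\label{sec:corridor}

We begin by making the single-lane aisle precise.

\begin{definition}[Corridor]
A vertex is \emph{narrow} if it has degree at least $2$ and lies on no cycle. A \emph{corridor} is a path $(u_1,\dots,u_k)$ of $k\ge1$ narrow vertices such that $u_i$ has degree exactly $2$ in $G$ whenever $1<i<k$.
\end{definition}

\begin{lemma}\label{lem:corridor}
Let $G$ be connected and $h\ge1$. If $G$ has a corridor on $h$ vertices, then it is not universally solvable for $p$ robots.
\end{lemma}
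\begin{proof}
Let $M=(u_1,\dots,u_h)$ be the corridor. Since its vertices are narrow, $M$ is an induced path, and the components of $G-M$ fall into two non-empty groups, one attached to $M$ only at $u_1$ and the other only at $u_h$. (If $h=1$, there are at least two components, and any split will do.) Let $A$ and $B$ be the vertex sets of the two groups. Fill $A$ with red robots and $B$ with blue robots, which uses exactly $p$ robots. We claim that moves preserve the following property:
\begin{quote}
No red robot is in $B$, no blue robot is in $A$, and along $M$ all red robots precede all blue robots.
\end{quote}
Every cycle lies within $A$ or within $B$, so rotations preserve it. A slide could violate it only by taking a red robot from $u_h$ into $B$, or a blue robot from $u_1$ into $A$. But if a red robot is on $u_h$, then all $|B|$ blue robots are in $B$, so $B$ has no hole. The other case is symmetric. Hence no red robot ever reaches $B$.
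\end{proof}

\section{Universal Solvability with Empty Vertices}\label{sec:holes}

In this section we prove the converse of Lemma~\ref{lem:corridor} for graphs other than cycles. We first list three positions in which two robots can trade places.

\begin{lemma}\label{lem:local}
Let $G$ be connected and not a cycle, and let $h\ge1$. Robots $a$ and $b$ on adjacent vertices $u$ and $v$, respectively, are exchangeable in each of the following cases:
\begin{description}
\item[(a)] the edge $uv$ lies on a cycle;
\item[(b)] the vertex $u$ lies on a cycle and has an empty neighbour;
\item[(c)] the vertex $u$ has two empty neighbours.
\end{description}
\end{lemma}
\begin{proof}
By Observation~\ref{obs:invariant}, we may make any preparatory moves.

(a) Let $C$ be a chordless cycle through $uv$. As $G$ is not a cycle, some vertex lies outside $C$. We first obtain a hole $z\notin C$ with a neighbour $x\in C$. If there is a hole outside $C$, relocate it within its component of $G-C$. Otherwise, take any edge $xz$ leaving $C$, rotate $C$ until $x$ is empty, and slide the robot on $z$ to $x$.

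Now rotate $C$ until $a$ is on $x$. Then $b$ is on a neighbour $y$ of $x$ along $C$. To exchange them, slide $a$ to $z$, slide $b$ to $x$, rotate $C$ one step so that the hole on $y$ arrives at $x$, slide $a$ into this hole, and rotate $C$ one step back.

(b) Let $C$ be a cycle through $u$, and $w$ an empty neighbour of $u$. By (a), we may assume that $uv$ is a bridge. If $uw$ lies on a cycle, slide $a$ to $w$ and $b$ to $u$, and apply (a). Otherwise both edges are bridges, so $v,w\notin C$. Rotate $C$ one step. If this brings a robot to $u$, slide it to $w$. Then slide $b$ to $u$. Now $a$ and $b$ occupy an edge of $C$, and (a) applies.

(c) Let $w$ and $z$ be empty neighbours of $u$. Move $a$ to $w$, then $b$ through $u$ to $z$, then $a$ through $u$ to $v$, and finally $b$ to $u$.
\end{proof}

A pair of robots that can reach none of these positions leads us to a corridor.

\begin{lemma}\label{lem:walk}
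Let $G$ be connected and not a cycle, and let $h\ge1$. If $G$ is not universally solvable for $p$ robots, then it has a corridor on $h$ vertices.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:adjacent}, some configuration has two adjacent robots that are not exchangeable. By Observation~\ref{obs:invariant}, no sequence of moves brings them, in either order, into a position of Lemma~\ref{lem:local}. Call one of them the \emph{leader} and the other the \emph{follower}. Whenever the leader is on $u$ and the follower is on a neighbour $v$, the edge $uv$ is a bridge by (a). A hole is \emph{ahead} if it lies on the leader's side of this bridge.

Suppose that $k\ge1$ holes are ahead. They all lie in one component $W$ of $G-u$, since otherwise Observation~\ref{obs:relocate} would empty two neighbours of $u$ and give (c). Relocate a hole within $W$ to a neighbour $w$ of $u$. By (b), the vertex $u$ lies on no cycle. Hence $uw$ is a bridge, and $W$ is its far side. Slide the leader to $w$ and the follower to $u$. We call this a \emph{step}. After it, exactly $k-1$ holes are ahead.

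Take steps until no hole is ahead, and then interchange the roles of leader and follower. Now all $h$ holes are ahead, so we can take $h$ further steps. Let the follower start on $u_0$, and let the leader visit $u_1,\dots,u_{h+1}$. The walk $(u_0,\dots,u_{h+1})$ uses only bridges and never turns back, so it is a path. Each of $u_1,\dots,u_h$ has two neighbours on this path, and lies on no cycle because the leader took a step from it. These vertices are therefore narrow.

Finally, suppose that some $u_i$ with $1<i<h$ has a third neighbour $z$. Return to the moment at which the leader is on $u_{i-1}$. The component of $G-u_{i-1}$ containing $u_i$ then holds $h-i+2\ge3$ holes. Relocate three of them to $u_i$, $u_{i+1}$ and $z$, and slide the leader to $u_i$ and the follower to $u_{i-1}$. This gives (c), a contradiction. Hence $(u_1,\dots,u_h)$ is a corridor.
\end{proof}

\section{Universal Solvability without Empty Vertices}\label{sec:full}

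When $h=0$, only rotations are available. We give a direct proof of the known classification~\cite{foerster,yurus}, by finding one transposition and spreading it from edge to edge.

\begin{lemma}\label{lem:full}
Let $G$ be connected and not a cycle, and let $p=|V|\ge2$. Then $G$ is universally solvable for $p$ robots if and only if it has no bridge and contains a cycle of even length.
\end{lemma}
\begin{proof}
Let $\Gamma\le\Sym(V)$ be generated by the rotations of the cycles of $G$. Universal solvability means that $\Gamma=\Sym(V)$. No rotation takes a robot across a bridge, and rotations of odd cycles are even permutations. Thus both conditions are necessary.

Assume that both hold, and call an edge $uv$ \emph{good} if $(u\ v)\in\Gamma$. It suffices to show that all edges are good.

\emph{Some edge is good.} Let $C$ be an even cycle. Since $G\ne C$, some edge not in $C$ has an end $x\in C$. Leave $x$ by this edge, and follow a cycle through it until first meeting $C$ again, say at $y$.

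If $y\ne x$, we have three internally disjoint paths $P_1,P_2,P_3$ from $x$ to $y$. Number them so that $P_1$ and $P_3$ have inner vertices, and let $y_i$ be the neighbour of $y$ on $P_i$. Let $\rho_{ij}$ be the rotation that runs towards $y$ along $P_i$ and returns along $P_j$. Perform $\rho_{12}$, then $\rho_{23}$, then $\rho_{31}$. The robots on $y$ and $y_1$ travel as follows:
\[
y\to y_2\to y\to y_1,\qquad\qquad y_1\to y\to y_3\to y.
\]
Every other robot on the three paths moves along one edge and later moves back along it. So $yy_1$ is good.

If $y=x$, we have a second cycle that meets $C$ only in $x$. Let $\rho$ rotate $C$ and let $\sigma$ rotate the second cycle. Put $z=\sigma(x)$, and $t_c=(c\ z)$ for $c\in C$. Since $\sigma$ and $t_x$ agree on $C$, the group $\Gamma$ contains
\[
\sigma\rho\sigma^{-1}\rho^{-1}=t_x\,\rho\, t_x\,\rho^{-1}=t_x\,t_{\rho(x)}.
\]
Conjugating by powers of $\rho$ gives every $t_c\,t_{\rho(c)}$, and multiplying consecutive ones gives every $t_c\,t_{c'}$. The $t_c$ generate $\Sym(V(C)\cup\{z\})$, so $\Gamma$ contains all even permutations of this set. It also contains the odd permutation $\rho$, and hence all permutations of the set. So the edges of $C$ are good.

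\emph{If $uv$ is good, so is every other edge $uw$.} Take a chordless cycle $D$ through $uw$, and its rotation $\delta$ with $\delta(u)=w$. Then $\Gamma$ contains $\delta\,(u\ v)\,\delta^{-1}=(w\ \ \delta(v))$. If $v\in D$, then $uv$ is an edge of $D$, so $\delta(v)=u$ and we are done. Otherwise $\delta(v)=v$, and $\Gamma$ contains $(u\ v)(w\ v)(u\ v)=(u\ w)$.

As $G$ is connected, all edges are good.
\end{proof}

\section{Deterministic Linear-Time Algorithm for \USOLR}\label{sec:algo}

We collect the preceding lemmas into a criterion and then show how to test it.

\begin{theorem}\label{thm:char}
Let $G(V,E)$ be a simple undirected graph and $2\le p\le|V|$. Then $G$ is universally solvable for $p$ robots if and only if it is connected and one of the following holds:
\begin{enumerate}
\item $G$ is a cycle and $p=2$;
\item $G$ is not a cycle, $p<|V|$, and $G$ has no corridor on $|V|-p$ vertices;
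\item $G$ is not a cycle, $p=|V|$, and $G$ has no bridge and contains an even cycle.
\end{enumerate}
\end{theorem}
\begin{proof}
Connectivity is necessary, since no robot can leave its component. On a cycle, moves preserve the cyclic order of the robots, which excludes $p\ge3$. For $p=2$, rotate the first robot to its target and then slide the second along the remaining path. Lemmas~\ref{lem:corridor}, \ref{lem:walk} and~\ref{lem:full} cover all other connected graphs.
\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a simple undirected graph $G(V,E)$ and an integer $2\le p\le|V|$, decides \USOLR in time $\OO(|V|+|E|)$.
\end{theorem}
\begin{proof}
We test the conditions of Theorem~\ref{thm:char}. Depth-first search finds the components and blocks of a graph in time $\OO(|V|+|E|)$~\cite{ht}. Together with the degrees, these tell us whether $G$ is connected, whether it is a cycle, and which edges are bridges.

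Suppose that $p=|V|$. A bridgeless graph contains an even cycle exactly when some block is not an odd cycle. Indeed, every cycle lies in a block, and a 2-connected graph other than a cycle contains three internally disjoint paths with common ends, two of which have lengths of equal parity. A block is an odd cycle exactly when its numbers of vertices and edges are equal and odd, so counting suffices.

Suppose that $p<|V|$. Subpaths of corridors are corridors, so we need only find a longest one. The set $N$ of narrow vertices consists of the vertices of degree at least $2$ that are incident only with bridges. The corridors on one or two vertices are the vertices and edges of $G[N]$. The vertices of $N$ that have degree $2$ in $G$ induce disjoint paths. Extend each such path at each end by the next vertex, if that vertex is in $N$. The resulting paths are corridors, and every corridor on at least three vertices lies in one of them. All of this takes linear time.
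\end{proof}

The steps are summarised as Algorithm~\ref{alg:main} in the Appendix.

\begin{remark}
If the linear-time reachability test of~\cite{yurus} is taken for granted, as in~\cite{dhar}, then two calls to it already give the same running time. Fix a configuration $S$ on a connected graph. The permutations $\pi$ with $S\sim S\circ\pi$ form a subgroup of $\Sym([p])$. By Observation~\ref{obs:relocate}, the instance is universally solvable exactly when this subgroup is all of $\Sym([p])$, that is, when it contains $(1\ 2)$ and $(1\ 2\ \cdots\ p)$. This shortcut leaves the combinatorial work inside the test, and our proof does not use it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Universal solvability can be read off from the blocks and degrees of a graph, without deciding reachability for any pair of configurations. This gives a deterministic linear-time algorithm for \USOLR with a self-contained proof. For connected graphs other than cycles and $p<|V|$, Theorem~\ref{thm:char} also turns the edge augmentation problem of~\cite{dhar} into a question about the graph alone: how few new edges destroy all corridors on $|V|-p$ vertices? It would be interesting to use this formulation to compute optimal augmentations.

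\begin{thebibliography}{99}

\bibitem{adk} N.~Alon, C.~Defant and N.~Kravitz. Typical and extremal aspects of friends-and-strangers graphs. arXiv:2009.07840, 2020.

\bibitem{auletta} V.~Auletta, A.~Monti, M.~Parente and P.~Persiano. A linear-time algorithm for the feasibility of pebble motion on trees. \emph{Algorithmica}, 23(3):223--245, 1999.

\bibitem{dewilde} B.~de Wilde, A.~W. ter Mors and C.~Witteveen. Push and Rotate: a complete multi-agent pathfinding algorithm. \emph{Journal of Artificial Intelligence Research}, 51:443--492, 2014.

\bibitem{dhar} A.~Dhar, A.~Hota, S.~Kolay, P.~Nyati and T.~Prasad. Universal solvability for robot motion planning on graphs. arXiv:2506.18755, 2025.

\bibitem{dinezza} A.~Di Nezza, M.~Patel, F.~Fagnani and S.~Bernardini. Pivot-and-station multi-agent path finding: solvability, complexity, and algorithms. arXiv:2608.24585, 2026.

\bibitem{foerster} K.-T. Foerster, L.~Groner, T.~Hoefler, M.~Koenig, S.~Schmid and R.~Wattenhofer. Multi-agent pathfinding with $n$ agents on graphs with $n$ vertices: combinatorial classification and tight algorithmic bounds. In \emph{Proc.\ CIAC}, 2017.

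\bibitem{ht} J.~Hopcroft and R.~Tarjan. Algorithm 447: efficient algorithms for graph manipulation. \emph{Communications of the ACM}, 16(6):372--378, 1973.

\bibitem{kms} D.~Kornhauser, G.~Miller and P.~Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. In \emph{Proc.\ FOCS}, pages 241--250, 1984.

\bibitem{luna} R.~Luna and K.~E. Bekris. Push and Swap: fast cooperative path-finding with completeness guarantees. In \emph{Proc.\ IJCAI}, 2011.

\bibitem{ns} T.~Nakamigawa and T.~Sakuma. A structural characterization of cubic complexity in pebble motion. arXiv:2503.20550.

\bibitem{yurus} J.~Yu and D.~Rus. Pebble motion on graphs with rotations: efficient feasibility tests and planning algorithms. In \emph{Proc.\ WAFR}, 2014. arXiv:1205.5263.

\end{thebibliography}

\appendix
\section{Pseudocode for Section~\ref{sec:algo}}

\begin{algorithm}[H]
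\caption{\hfill\textbf{Input:} $G(V,E)$ and $2\le p\le|V|$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the components, blocks and degrees of $G$
\If{$G$ is disconnected}
  \State \Return NO
\ElsIf{$G$ is a cycle}
  \State \Return YES if $p=2$, and NO otherwise
\ElsIf{$p<|V|$}
  \State \Return YES if every corridor has fewer than $|V|-p$ vertices, and NO otherwise
\Else
  \State \Return YES if $G$ has no bridge and some block is not an odd cycle, and NO otherwise
\EndIf
\end{algorithmic}
\end{algorithm}

\end{document}
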